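# Physics-informed learning of nonlinear conservation laws as a convex problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression penalized by a linear differential equation is a kernel method, whereas a nonlinear equation normally leads to a nonconvex risk. We show that, for systems of conservation laws with smooth flux on a compact convex set of states, convexity is restored by measuring the residual against Lipschitz test functions. We assume sub-Gaussian noise and a design density bounded above and below. For every symmetrizable hyperbolic system, on any bounded Lipschitz space-time domain of dimension $d$ and without initial or boundary data, the resulting estimator learns solutions in $H^s$, $s\ge1$, at the rate $(\log n/n)^{2s/(2s+d-1)}$. Neither $s>d/2$ nor a Lipschitz bound on the target is needed. We also quantify the effect of a modeling error. For $s>1$ and Gaussian noise, our bound is minimax up to a logarithm, for each such system and each size of this error. For $0<s<1$, which allows shocks, exact solutions are still learned faster than at the Sobolev rate. The upper bounds also hold for spatially periodic incompressible flows in two and three dimensions, uniformly in the viscosity.

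## 1. Introduction

**Physics as a prior.** Physics-informed machine learning (PIML) adds the residual of a partial differential equation (PDE) to a data-fitting criterion (Raissi et al., 2019). Doumèche, Bach, Biau, and Boyer (2024a) showed that this is a kernel method when the PDE is linear and the target lies in $H^s$ with $s>d/2$. The risk is then convex, and an effective dimension measures what the physics contributes. Their article ends by asking about $s\le d/2$ and about nonlinear systems.

The two questions meet in fluid mechanics, where the equations are nonlinear and the solutions are rough. Two difficulties arise there. The squared residual is in general nonconvex. Moreover, the classical stability estimates require a Lipschitz solution, and their constants grow exponentially with its Lipschitz norm.

**Hybrid modeling with a nonlinear law.** We observe $n$ independent copies of $(X,Y)$, where $Y=f^\star(X)+\varepsilon\in\mathbb R^q$ and $X$ lies in a space-time domain $\Omega$ of dimension $d$. The prior is a system of conservation laws,
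$$\mathscr D(f^\star)=\partial_tf^\star+\sum_{j=2}^d\partial_jF_j(f^\star)\simeq0,$$
such as the equations of gas dynamics. No initial or boundary values are given. We study the minimizer $\hat f_n$ of
$$R_n(f)=\frac1n\sum_{i=1}^n|\Pi f(X_i)-Y_i|^2+\|f-\Pi f\|_{L^2(\Omega)}^2+\mu\|\mathscr D(f)\|_*.\tag{1}$$
Here $\Pi$ is a projection onto piecewise polynomials at scale $h$, so the second term penalizes roughness. In the third term, $\|\cdot\|_*$ is the norm dual to Lipschitz test functions. It is not squared.

**Contributions.** We assume smooth fluxes on a compact convex set of states, sub-Gaussian noise, and a design density bounded above and below.

Section 3 shows that (1) is strongly convex with high probability, provided that $nh^d/\log n$ is large and $\mu$ is below an explicit constant. Section 4 shows that a weight this small is enough. The error of $\hat f_n$ is controlled by an effective dimension of the equation linearized near $f^\star$, although the estimator never computes this linearization.

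Section 5 derives the rates. For any symmetrizable hyperbolic system, any $s\ge1$, and any target in $H^s(\Omega)$ with $\|\mathscr D(f^\star)\|_*\le\delta$, a suitable choice of $(h,\mu)$ gives a squared error of order at most
$$n^{-\frac{2s}{2s+d-1}}+\min\Big\{(\delta/n)^{\frac{2s}{3s+d}},\ n^{-\frac{2s}{2s+d}}\Big\},\tag{2}$$
with $n$ replaced by $n/\log n$. For $s>1$ and Gaussian noise, (2) is also a minimax lower bound for each such system. In this range, a single convex problem therefore extracts all the statistical benefit of the nonlinear law, up to a logarithm. We also prove upper bounds for $0<s<1$, for periodic Euler and Navier–Stokes flows, and, with a smaller gain, for systems that are not hyperbolic.

## 2. Related works

**PIML and kernels.** The kernel formulation of Doumèche et al. (2024a) was developed further by Doumèche et al. (2024b) and Brogat-Motte et al. (2026). The closest result to ours is due to Doumèche (2026). He treats scalar linear hyperbolic operators with constant coefficients and order $r\le2$, for $s>\max(r,d-r)$ and an $L^2$ residual. Up to logarithms, he obtains (2) with $3s+d-r$ in place of $3s+d$. For variable coefficients and nonlinear equations, he gives lower bounds only. Like his, our treatment of the boundary uses a Whitney-type decomposition. Nickl and Titi (2024) study Bayesian inference for the two-dimensional Navier–Stokes equations, relying on their well-posedness.

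**Weak residuals.** Dual Lipschitz norms were used by Tadmor (1991) in the error analysis of scalar conservation laws. Weak residuals are also used to train neural PDE solvers (De Ryck et al., 2024). The classical stability theory for systems, based on relative entropy, assumes a Lipschitz reference solution (Dafermos, 1979). We use instead a commutator in the style of Friedrichs and of DiPerna and Lions (1989), estimated in Hilbert–Schmidt norm.

**Hidden convexity.** Convex relaxations of conservation laws go back to measure-valued solutions (DiPerna, 1985) and have been used numerically by Marx et al. (2020). Brenier (2018) recovers smooth solutions on short time intervals from a concave dual problem. His mechanism, that a Lagrangian stays convex when its multiplier has a small gradient, is also ours. Related principles are the weak convexity of composite objectives (Drusvyatskiy and Paquette, 2019) and the tightness of semidefinite relaxations at low noise (Cifuentes et al., 2022). Bounding the noise by a dual variable is standard for $\ell^1$ penalties (e.g., Hütter and Rigollet, 2016). Our main task is to construct such a variable, with a small gradient, around a rough solution on a domain of any fixed size.

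## 3. Nonlinear PIML as a convex problem

Let $d\ge2$, and write $z=(z_1,\dots,z_d)=(t,x)$ and $\mathbb T=\mathbb R/4L\mathbb Z$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ to the empirical measure. Matrices carry the Frobenius norm.

**Definition 3.1 (Physical priors).** Let $\mathscr D(f)=\sum_{j=1}^d\partial_jF_j(f)-\nu\Delta_xf$, with $F_1(u)=u$. Each setting below specifies a set of states $\mathcal U$, a class $\mathscr F$ of candidates, and a space $\mathscr T$ of test fields.

- **(C) Conservation laws.** The domain $\Omega\subseteq[-L,L]^d$ is Lipschitz and $\nu=0$. The set $\mathcal U\subset\mathbb R^q$ is compact and convex, with $0$ in its interior, and the $F_j$ are $C^\infty$ near $\mathcal U$. We take $\mathscr F=L^2(\Omega;\mathcal U)$ and $\mathscr T=C_c^2(\Omega;\mathbb R^q)$.
- **(H) Symmetrizable hyperbolic systems.** In addition to (C), there is a smooth symmetric positive definite matrix $S(u)$, defined near $\mathcal U$, such that every $F_j'(u)S(u)$ is symmetric.
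- **(I) Incompressible flows.** Here $\Omega=(-L,L)\times\mathbb T^{d-1}$, $q=d-1\in\{2,3\}$, $\mathcal U=\mathbb R^q$, $F_{j+1}(u)=u_ju$, and $\nu\ge0$. The classes $\mathscr F\subset L^2$ and $\mathscr T\subset C_c^2$ consist of the fields with $\operatorname{div}_x=0$. The pressure is not observed.

Having $0$ inside $\mathcal U$ only means that $f$ is measured from a reference state. Setting (H) contains every system with a uniformly convex entropy, $S$ being the inverse of its Hessian (Friedrichs and Lax, 1971). Examples are scalar laws, and the shallow water and compressible Euler equations away from vacuum.

In all settings, there is a constant $\Lambda>0$ such that $F=(F_1,\dots,F_d)$ satisfies
$$|F(b)-F(a)-F'(a)(b-a)|\le\Lambda|b-a|^2,\qquad a,b\in\mathcal U.\tag{3}$$

**Definition 3.2 (Physical inconsistency).** For $f\in\mathscr F$ and $\phi\in\mathscr T$, let
$$\langle\mathscr D(f),\phi\rangle=-\int_\Omega F(f):\nabla\phi-\nu\int_\Omega f\cdot\Delta_x\phi,\qquad\|\mathscr D(f)\|_*=\sup_{\phi\in\mathscr T,\ \|\nabla\phi\|_\infty\le1}\langle\mathscr D(f),\phi\rangle.$$

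This quantity vanishes exactly on weak solutions. It is at most $\|\tau\|_{L^1}$ if adding $\tau$ to the flux makes the law exact.

We assume throughout that $X$ has a density between $\kappa^{-1}$ and $\kappa$, for a known $\kappa\ge1$, and that $\mathbb E(e^{\theta\cdot\varepsilon}\mid X)\le e^{\sigma^2|\theta|^2/2}$ for all $\theta\in\mathbb R^q$. Fix $s>0$ and set $\bar s=\min(s,1)$. The constants $c,C,h_0$ may depend on $\Omega,\mathcal U,F,S,s,\kappa,\sigma$. They never depend on $n,h,\mu,\delta,\nu$, or $f^\star$.

To define $\Pi$, let $h\le h_0$. Take a maximal $2h$-separated family $(z^a)$ among the points of $\Omega$ at distance at least $3h$ from $\partial\Omega$, and let $(\Omega_a)$ be its Voronoi partition of $\Omega$. Let $V_h$ be the space of fields that are polynomials of degree less than $s$ on each cell. Fix a nonzero smooth function $b\ge0$ with compact support in the open unit ball. On $\Omega_a$, $\Pi f$ is the polynomial $p$ of degree less than $s$ that minimizes $\int|f-p|^2\,b((z-z^a)/h)\,dz$.

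The event
$$E_n=\Big\{\tfrac1{2\kappa}\|v\|^2\le\|v\|_n^2\le2\kappa\|v\|^2\ \text{ for all }v\in V_h\Big\}$$
can be checked from the data. It has probability at least $1-n^{-2}$ when $nh^d\ge C\log n$ (Lemma A.1).

**Theorem 3.3 (Convexity of the risk).** *In settings (C) and (I), let $0<\mu\le\mu_0:=(16\kappa\Lambda)^{-1}$. On $E_n$, the function $R_n-\frac1{8\kappa}\|\cdot\|^2$ is convex on $\mathscr F$, and $R_n$ has a unique minimizer $\hat f_n$ in $\mathscr F$.*

**Proof.** If $|M|\le1$, then by (3) the function $a\mapsto\Lambda|a|^2-F(a):M$ lies above its tangent planes on $\mathcal U$, so it is convex. Hence $\Lambda\|f\|^2+\|\mathscr D(f)\|_*$ is a supremum of continuous convex functions of $f$. Up to an affine function, the first two terms of (1) equal the quadratic form
$$Q(f)=\|\Pi f\|_n^2+\|f-\Pi f\|^2\ge\tfrac1{4\kappa}\|f\|^2.\tag{4}$$
Since $\mu\Lambda\le1/(16\kappa)$, the first claim follows. Thus $R_n$ is strongly convex and lower semicontinuous on the closed convex set $\mathscr F$. It is finite at $0$, so it has a unique minimizer. ∎

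Outside $E_n$, we set $\hat f_n=0$. The choice of norm matters because the nonlinear part of $\mathscr D(f+w)-\mathscr D(f)$ is the divergence of a field of mass at most $\Lambda\|w\|^2$. The curvature of the least-squares terms compensates for exactly this amount.

## 4. Convergence rates

Convexity limits the weight of the physics to $\mu_0$. We now determine how much of the noise a penalty of this weight removes.

### 4.1 Effective dimension

For a bounded measurable field $g:\Omega\to\mathcal U$, the adjoint of the equation linearized at $g$ is
$$\mathscr L_g^*\phi=-\sum_jF_j'(g)^\top\partial_j\phi-\nu\Delta_x\phi.$$
Let $P_{\mathscr F}$ be the orthogonal projector onto the closed linear span of $\mathscr F$. In setting (I), it annihilates spatial gradients.

**Definition 4.1 (Effective dimension).** For $\rho\ge0$, let
$$\mathscr N(g,\rho)=\inf_\Phi\big\|P_{\mathscr F}(\Pi^*-\mathscr L_g^*\Phi)\big\|^2_{\mathrm{HS}(V_h,L^2(\Omega))},$$
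where $\Phi$ ranges over the linear maps $V_h\to\mathscr T$ such that $\|\nabla\Phi v\|_\infty+h\|\nabla^2\Phi v\|_\infty\le\rho\|v\|$ for all $v$.

For a linear system in setting (C) and $\rho=\infty$, this is the squared Hilbert–Schmidt norm of $\Pi$ restricted to the solutions. It thus counts the solutions visible at scale $h$. Taking $\Phi=0$ always gives $\mathscr N\le Ch^{-d}$.

**Theorem 4.2 (Oracle inequality).** *In settings (C) and (I), assume that $f^\star\in L^2(\Omega)$, $h\le h_0$, $nh^d\ge C\log n$, and $0<\mu\le\mu_0$. Let $\rho_n=c\mu\sqrt{n/\log n}$. Then, for every $f_0\in\mathscr F$ and every bounded measurable $g:\Omega\to\mathcal U$,*
$$\begin{aligned}\mathbb E\big[\|\hat f_n-f^\star\|^2+\mu\|\mathscr D(\hat f_n)\|_*\big]\le C\Big(&\|f^\star-\Pi f^\star\|^2+\|f^\star-f_0\|^2+\|f^\star-g\|^2\\&+\mu\|\mathscr D(f_0)\|_*+\frac{1+\|f^\star\|^2+\mathscr N(g,\rho_n)}n\Big).\end{aligned}$$
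*This statement and Theorem 3.3 remain valid if $\mathscr F$ is replaced by a closed convex subset containing $0$, and $\mathscr T$ by a linear subspace.*

### 4.2 Bounding the effective dimension

We regard $\Omega$ as a subset of $\mathcal Z=\mathbb R\times\mathbb T^{d-1}$. A *reference field* is a smooth, compactly supported map $g:\mathcal Z\to\mathcal U$.

**Theorem 4.3 (Effective dimension around a rough field).** *In settings (H) and (I), for $h\le h_0$, every reference field $g$, and every $\gamma\in[1,1/h]$,*
$$\mathscr N\big(g,\,C\gamma^{-1/2}h^{-(d+1)/2}\big)\le Ch^{1-d}\Big(\gamma+\log\frac1h+\gamma^{-1}\|\nabla g\|^2_{L^2(\mathcal Z)}\Big).$$

**Proof sketch.** The full proof is in Appendix C. Solutions of the adjoint equation may grow like $\exp(\int\|\nabla g\|_\infty dt)$, so we do not solve it. We keep its skew-symmetric part and the viscosity, add a damping $\gamma$, and mollify the solution at scale $h$. The energy estimate for this modified equation does not involve $\nabla g$. The discarded terms and the commutator with the mollifier go into the remainder. The operator norm of this remainder would be controlled by $\|\nabla g\|_\infty$, but its Hilbert–Schmidt norm needs only $\|\nabla g\|_{L^2}$. ∎

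A smaller gain persists for systems of any type, including elliptic and mixed ones.

**Proposition 4.4 (Systems of arbitrary type).** *In setting (C), for $h\le h_0$ and every reference field $g$,*
$$\mathscr N\big(g,\,Ch^{-(d+1)/2}\big)\le C\big(1+\|\nabla g\|_{L^2(\mathcal Z)}^2\big)\,h^{-d+1/(2q)}.$$

## 5. Application: the speed-up brought by a nonlinear law

For $A>0$ and $\delta\ge0$, define
$$\mathscr C(A,\delta)=\{f\in\mathscr F:\ \|f\|_{H^s(\Omega)}\le A,\ \|\mathscr D(f)\|_*\le\delta\},$$
where smoothness is measured in space and time. Let
$$r(n,\delta)=\max\Big\{n^{-\frac{2s}{2s+d-\bar s}},\ \min\Big[(\delta/n)^{\frac{2s}{3s+d}},\ n^{-\frac{2s}{2s+d}}\Big]\Big\}.$$

**Theorem 5.1 (Convex speed-up).** *In settings (H) and (I), let $s>0$. Choose $h$ so that $h^{2s}=r(n/\log n,\delta)$, and let $\mu=\min(\mu_0,h^{2s}/\delta)$, with $\mu=\mu_0$ if $\delta=0$. Then, for all $n\ge C$, $A>0$, and $\delta\ge0$,*
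$$\sup_{f^\star\in\mathscr C(A,\delta)}\mathbb E\|\hat f_n-f^\star\|^2\le C(1+A^2)\,r(n/\log n,\delta).$$

With exact physics, the dimension in the Sobolev exponent drops from $d$ to $d-\min(s,1)$, and $\mu$ does not depend on $n$. The targets may be far rougher than classical well-posedness allows, since that theory requires $s>(d+1)/2$. For $s<1/2$, they may contain shocks.

**Theorem 5.2 (Minimax optimality).** *Consider any system in setting (H), or setting (I) with $\nu=0$. Let $s>1$ and $A>0$, and let $\varepsilon\sim\mathcal N(0,\sigma^2I_q)$ be independent of $X$, with $\sigma>0$. There are $c_A>0$ and $n_A$ such that, for all $n\ge n_A$ and $\delta\ge0$,*
$$\inf_{\tilde f}\sup_{f^\star\in\mathscr C(A,\delta)}\mathbb E\|\tilde f-f^\star\|^2\ge c_A\,r(n,\delta),$$
*where the infimum is over all estimators.*

For $\delta=0$, the proof needs exponentially many exact solutions of an arbitrary nonlinear system, below the classical regularity threshold. We obtain them from random initial data, in the spirit of Burq and Tzvetkov (2008).

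**Proposition 5.3 (Speed-up without hyperbolicity).** *In setting (C), let $s\ge1$, $d'=d-1/(2q)$, $h=n^{-1/(2s+d')}$, and $\mu=\mu_0$. For $n\ge C$ and $f^\star\in\mathscr C(A,0)$,*
$$\mathbb E\|\hat f_n-f^\star\|^2\le C(1+A^2)\,n^{-2s/(2s+d')}.$$

Finally, for hyperbolic systems, the convex problem can be given polynomial size.

**Proposition 5.4 (Finite-dimensional version).** *In setting (H), take a cubic grid of mesh $h'=n^{-2/\bar s}$. Restrict $\mathscr F$ to the fields that are constant on each cube, and $\mathscr T$ to the span of the tensor cubic B-splines of the grid that are supported in $\Omega$. Both have dimension $O(n^{2d/\bar s})$, and Theorems 3.3 and 5.1 hold for the resulting estimator, with the same class $\mathscr C(A,\delta)$.*

## 6. Conclusion

For symmetrizable conservation laws, the two main features of linear PIML survive: the risk can be taken convex, and an exact equation removes one dimension from the rate. The second holds as soon as the target has one square-integrable derivative.

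Several points remain open. Our bounds differ by a logarithm, and we do not prove optimality for $s\le1$, for a fixed positive viscosity, or in Proposition 5.3. We assume that all state variables except the incompressible pressure are observed. We also need a density bounded below, which Doumèche et al. (2024a) do not. The tuning uses $s$, $\delta$, and $\kappa$. Proposition 5.4 makes no attempt at numerical efficiency, so a practical solver is still to be designed.

## Appendix A. Approximation tools

**Lemma A.1 (Local polynomials).** *For $h\le h_0$, the following hold.*

1. *$\dim V_h\le Ch^{-d}$, $\|\Pi f\|\le C\|f\|$, and $\|f-\Pi f\|\le Ch^s\|f\|_{H^s(\Omega)}$.*
2. *The field $\Pi^*v$ is smooth and vanishes within distance $2h$ of $\partial\Omega$. Moreover, $\|\partial^\alpha\Pi^*v\|\le C_\alpha h^{-|\alpha|}\|v\|$ and $\|\Pi^*v\|_\infty\le Ch^{-d/2}\|v\|$.*
3. *If $nh^d\ge C\log n$, then $\mathbb P(E_n^c)\le n^{-2}$.*

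**Proof.** By the cone condition, every point of $\Omega$ is within $Ch$ of a point at distance at least $3h$ from the boundary. Hence $B(z^a,h)\subset\Omega_a\subset B(z^a,Ch)$.

Let $(p_i)$ be a basis of the $\mathbb R^q$-valued polynomials of degree less than $s$, orthonormal for the weight $b$. Set $p_{a,i}(z)=h^{-d/2}p_i((z-z^a)/h)$ and $b_a(z)=b((z-z^a)/h)$. Then
$$\Pi f=\sum_{a,i}\langle f,b_ap_{a,i}\rangle\,p_{a,i}\mathbf 1_{\Omega_a},\qquad\Pi^*v=\sum_{a,i}\langle v,p_{a,i}\mathbf 1_{\Omega_a}\rangle\,b_ap_{a,i}.$$
These formulas give item 2 and show that $\Pi$ is bounded on each cell. Since $\Pi$ reproduces polynomials, the approximation bound follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980). We apply it to a Sobolev extension of $f$ on the balls $B(z^a,Ch)$, which have bounded overlap.

Finally, $\|v\|_\infty^2\le Ch^{-d}\,\mathbb E|v(X)|^2$ on $V_h$. By the matrix Chernoff inequality (Tropp, 2012), the ratio $\|v\|_n^2/\mathbb E|v(X)|^2$ lies in $[1/2,3/2]$ for all nonzero $v\in V_h$, except with probability $Ch^{-d}e^{-cnh^d}$. ∎

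**Lemma A.2 (Reference field).** *If $f^\star\in\mathscr F$ and $\|f^\star\|_{H^s(\Omega)}\le A$, there is a reference field $g$ with $\|f^\star-g\|\le CAh^s$ and $\|\nabla g\|_{L^2(\mathcal Z)}\le CAh^{\bar s-1}$.*

**Proof.** Extend $f^\star$ to a compactly supported element of $H^s(\mathcal Z)$ and compose it with the nearest-point projection onto $\mathcal U$. This projection is 1-Lipschitz and fixes $0$. The resulting field $\tilde f$ therefore extends $f^\star$ and satisfies $\|\tilde f(\cdot+y)-\tilde f\|_{L^2(\mathcal Z)}\le CA|y|^{\bar s}$.

Let $g$ be its convolution with a nonnegative mollifier at scale $\ell=h^{s/\bar s}$. It takes values in $\mathcal U$ by convexity, and the two norms are at most $CA\ell^{\bar s}$ and $CA\ell^{\bar s-1}$. ∎

## Appendix B. Proof of Theorem 4.2

We may assume that $\|\mathscr D(f_0)\|_*<\infty$. The event $E_n^c$ contributes at most $\|f^\star\|^2n^{-2}$. We now condition on a design in $E_n$.

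**Step 1: Basic inequality.** Set $w=\hat f_n-f_0$, $r_1=f^\star-\Pi f_0$, and $r_2=f_0-\Pi f_0$. Define $\xi\in V_h$ by $\langle\xi,v\rangle=\frac2n\sum_i\varepsilon_i\cdot v(X_i)$ for $v\in V_h$. Expanding $R_n(\hat f_n)\le R_n(f_0)$ gives
$$Q(w)+\mu\|\mathscr D(\hat f_n)\|_*\le\langle\xi,\Pi w\rangle+2\langle r_1,\Pi w\rangle_n-2\langle r_2,w-\Pi w\rangle+\mu\|\mathscr D(f_0)\|_*.$$
By Young's inequality and (4),
$$\tfrac1{8\kappa}\|w\|^2+\mu\|\mathscr D(\hat f_n)\|_*\le\langle\Pi^*\xi,w\rangle+2\|r_1\|_n^2+2\|r_2\|^2+\mu\|\mathscr D(f_0)\|_*.\tag{5}$$

**Step 2: Using a test field.** Apply (3) twice, with base point $g$. This gives
$$|F(\hat f_n)-F(f_0)-F'(g)w|\le\Lambda\big(2|w|^2+3|f_0-g|^2\big).$$
Therefore, if $\phi\in\mathscr T$ and $\|\nabla\phi\|_\infty\le\mu/2$,
$$\langle\mathscr L_g^*\phi,w\rangle\le\frac\mu2\Big(\|\mathscr D(\hat f_n)\|_*+\|\mathscr D(f_0)\|_*+2\Lambda\|w\|^2+3\Lambda\|f_0-g\|^2\Big).$$
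In (5), write $\Pi^*\xi=\mathscr L_g^*\phi+(\Pi^*\xi-\mathscr L_g^*\phi)$. Since $P_{\mathscr F}w=w$ and $\mu\Lambda\le1/(16\kappa)$, we obtain
$$\begin{aligned}\|w\|^2+\mu\|\mathscr D(\hat f_n)\|_*\le C\big(&\|P_{\mathscr F}(\Pi^*\xi-\mathscr L_g^*\phi)\|^2+\|r_1\|_n^2+\|r_2\|^2\\&+\|f_0-g\|^2+\mu\|\mathscr D(f_0)\|_*\big).\end{aligned}\tag{6}$$

**Step 3: The field $\Phi\xi$ is admissible.** Choose a deterministic $\Phi$ that attains $\mathscr N(g,\rho_n)$ up to $1$. With $\tau^2=8\kappa\sigma^2/n$, we have $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\tau^2\|v\|^2/2}$ for $v\in V_h$. In particular, each entry of $\nabla\Phi\xi(z)$ is sub-Gaussian with parameter $\rho_n\tau$.

Take a union bound over an orthonormal basis of $V_h$ and over a grid of mesh $h^{1+d/2}$. Both have cardinality polynomial in $n$. With probability at least $1-n^{-2}$, we get
$$\|\xi\|\le C\tau h^{-d/2}\sqrt{\log n}\qquad\text{and}\qquad|\nabla\Phi\xi|\le C\rho_n\tau\sqrt{\log n}\ \text{ on the grid.}$$
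Since $\|\nabla^2\Phi\xi\|_\infty\le\rho_n\|\xi\|/h$, the second bound extends to $\Omega$ with a larger constant. It is at most $\mu/2$ if the constant $c$ in $\rho_n$ is small enough.

**Step 4: Conclusion.** On the event of Step 3, apply (6) with $\phi=\Phi\xi$. The vector $\xi$ is centered with covariance at most $\tau^2I$, so
$$\mathbb E\|P_{\mathscr F}(\Pi^*-\mathscr L_g^*\Phi)\xi\|^2\le\tau^2\big(\mathscr N(g,\rho_n)+1\big).$$
On the complement, apply (6) with $\phi=0$. Since $\mathbb E\|\xi\|^4\le C(nh^d)^{-2}\le C$, the Cauchy–Schwarz inequality shows that the noise term contributes at most $C/n$ there.

To finish, average over the design, using $\mathbb E\|r_1\|_n^2\le\kappa\|r_1\|^2$ and $\|r_1\|+\|r_2\|\le C(\|f^\star-\Pi f^\star\|+\|f^\star-f_0\|)$. Neither this proof nor that of Theorem 3.3 changes when $\mathscr F$ and $\mathscr T$ are restricted as in the statement. ∎

## Appendix C. Bounds on the effective dimension

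We use the following elementary fact. If $T:V_h\to L^2(\Omega;\mathbb R^q)$ is linear, then
$$|Tv(z)|\le m(z)\|v\|\ \text{ for all }v,z\quad\Longrightarrow\quad\|T\|_{\mathrm{HS}}^2\le q\int_\Omega m^2.\tag{7}$$

Let $J$ be the function on $\mathbb R^d$ with Fourier transform $(1+|\eta|^2)^{-d-2}$, and set $J_h=h^{-d}J(\cdot/h)$. Shifting the Fourier integral to $|\operatorname{Im}\eta|=1/2$ gives
$$|\partial^\alpha J_h(y)|\le Ch^{-d-|\alpha|}\,\omega(y),\qquad\omega(y)=e^{-|y|/(2h)},\qquad|\alpha|\le3.\tag{8}$$
For $v\in V_h$, let $\zeta=(1-h^2\Delta)^{d+2}\Pi^*v$, where $\Delta$ is the Laplacian in all $d$ variables. By Lemma A.1,
$$\zeta\in C_c^\infty(\Omega),\qquad\|\zeta\|\le C\|v\|,\qquad\Pi^*v=J_h*\zeta.\tag{9}$$

### C.1 Proof of Theorem 4.3

Functions on $\mathcal Z$ are viewed as functions on $\mathbb R^d$ that are periodic in $x$. In setting (H), set $B_j=F_j'(g)S(g)$. In setting (I), set $B_1=I$ and $B_{j+1}=g_jI$. In both cases, the $B_j$ are symmetric and are Lipschitz functions of $g$, and $cI\preceq B_1\preceq CI$. Moreover,
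$$B_1\mathscr L_g^*\phi=\begin{cases}-\sum_jB_j\partial_j\phi&\text{in (H)},\\[2pt]-\sum_jB_j\partial_j\phi-\nu\Delta_x\phi-\nabla_x(g\cdot\phi)+\sum_i\phi_i\nabla_xg_i&\text{in (I)}.\end{cases}\tag{10}$$
Write $B_0=\frac12\sum_{j=1}^d\partial_jB_j$, so that $|B_0|\le C|\nabla g|$.

**Step 1: A damped backward equation.** Let $\Psi$ solve
$$\gamma\Psi-\sum_{j=1}^d\partial_j(B_j\Psi)+B_0\Psi-\nu\Delta_x\Psi+\nabla_xp=B_1\zeta,\qquad\Psi=0\ \text{ for }t\ge L.\tag{11}$$
In (H), the last two terms on the left are absent. In (I), the pressure $p$ enforces $\operatorname{div}_x\Psi=0$. This is a linear symmetric hyperbolic system (Friedrichs, 1954), or an Oseen system, solved backward in time. Its coefficients are smooth, and constant for large $|t|$. It has a unique smooth solution, which is linear in $v$ and has bounded derivatives.

Multiply (11) by $\Psi$ and integrate in $x$. By the symmetry of the $B_j$ and the choice of $B_0$,
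$$-\frac12\frac d{dt}\int B_1\Psi\cdot\Psi+\gamma\int|\Psi|^2+\nu\int|\nabla_x\Psi|^2=\int B_1\zeta\cdot\Psi\le\gamma\int|\Psi|^2+\frac C\gamma\int|\zeta|^2.$$
Thus $\sup_t\int|\Psi(t,x)|^2dx\le C\gamma^{-1}\|v\|^2$, with a constant that does not depend on $g$ or $\nu$.

Write $y=(y_1,y')$. We have $\omega(y)\le e^{-|y_1|/(4h)}e^{-|y'|/(4h)}$, and the periodization of the second factor is bounded. Using also $h\le1/\gamma$, we obtain, for every $z$,
$$\int\omega(y)\,\big(|\Psi|+h|\zeta|\big)^2(z-y)\,dy\le Ch\gamma^{-1}\|v\|^2.\tag{12}$$

**Step 2: Mollification.** Let $\phi_\gamma=J_h*\Psi$, which is divergence-free in (I). By (8), (12), and the Cauchy–Schwarz inequality,
$$|\partial^\alpha\phi_\gamma(z)|^2\le C\gamma^{-1}h^{1-d-2|\alpha|}\|v\|^2,\qquad|\alpha|\le2.\tag{13}$$

**Step 3: The remainder.** Convolve (11) with $J_h$ and compare with (9) and (10). We find $\Pi^*v-\mathscr L_g^*\phi_\gamma=e_\gamma$ in (H), where
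$$\begin{aligned}B_1e_\gamma={}&\gamma\phi_\gamma+J_h*(B_0\Psi)+\big[B_1(J_h*\zeta)-J_h*(B_1\zeta)\big]\\&+\sum_{j=1}^d\big[B_j(\partial_jJ_h*\Psi)-\partial_jJ_h*(B_j\Psi)\big].\end{aligned}$$
In (I), the viscous terms cancel. The same identity then holds up to a spatial gradient, once $-\sum_i(\phi_\gamma)_i\nabla_xg_i$ is added to $e_\gamma$.

Define
$$a(z,y)=\frac{|g(z)-g(z-y)|}h+|\nabla g(z-y)|+|\nabla g(z)|,\qquad\Gamma(z)^2=h^{-d}\int\omega(y)\,a(z,y)^2dy.$$
In both settings, (8) gives
$$|e_\gamma(z)|\le C\gamma|\phi_\gamma(z)|+Ch^{-d}\int\omega(y)\,a(z,y)\,\big(|\Psi|+h|\zeta|\big)(z-y)\,dy.$$
By the Cauchy–Schwarz inequality, (12), and (13),
$$|e_\gamma(z)|^2\le Ch^{1-d}\big(\gamma+\gamma^{-1}\Gamma(z)^2\big)\|v\|^2.\tag{14}$$
Since $\|g-g(\cdot-y)\|_{L^2(\mathcal Z)}\le|y|\,\|\nabla g\|_{L^2(\mathcal Z)}$, we also have $\int_{\mathcal Z}\Gamma^2\le C\|\nabla g\|_{L^2(\mathcal Z)}^2$.

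**Step 4: Cutting off at the boundary.** For $\ell>0$, choose a smooth $\vartheta_\ell:\Omega\to[0,1]$ that equals $1$ where $\operatorname{dist}(\cdot,\partial\Omega)\ge\ell$ and $0$ where this distance is at most $\ell/2$, with $|\partial^\alpha\vartheta_\ell|\le C\ell^{-|\alpha|}$. In (I), we take it to depend only on $t$.

Let $\gamma_i=2^i\gamma$ for $0\le i\le i^*$, where $i^*$ is the largest integer with $\gamma_{i^*}\le1/h$. Set $\chi_0=\vartheta_{1/\gamma_0}$ and $\chi_i=\vartheta_{1/\gamma_i}-\vartheta_{1/\gamma_{i-1}}$ for $i\ge1$. The supports of the $\chi_i$ have bounded overlap. For $i\ge1$, they have volume at most $C/\gamma_i$, because $\Omega$ is Lipschitz. Also $\sum_i\chi_i=1$ on the support of $\Pi^*v$, since $1/\gamma_{i^*}<2h$.

Define $\Phi v=\sum_i\chi_i\phi_{\gamma_i}$. This field belongs to $\mathscr T$ and vanishes within distance $h/2$ of $\partial\Omega$. By (13),
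$$\|\nabla\Phi v\|_\infty+h\|\nabla^2\Phi v\|_\infty\le C\gamma^{-1/2}h^{-(d+1)/2}\|v\|.$$
Furthermore,
$$\Pi^*v-\mathscr L_g^*\Phi v=\sum_i\Big(\chi_ie_{\gamma_i}+\sum_j(\partial_j\chi_i)\,F_j'(g)^\top\phi_{\gamma_i}\Big).$$
In (I), this holds up to a spatial gradient, which $P_{\mathscr F}$ removes, and only the term $j=1$ occurs. In both settings, the matrices $F_j'(g)$ that appear are bounded.

By (13) and (14), the square of the right-hand side at $z$ is at most
$$Ch^{1-d}\|v\|^2\sum_i\mathbf 1_{\operatorname{supp}\chi_i}(z)\big(\gamma_i+\gamma^{-1}\Gamma(z)^2\big).$$
We conclude with (7) and $i^*\le\log_2(1/h)$. ∎

### C.2 Proof of Proposition 4.4

Set $\ell=\sqrt h$ and $m_h^2=h^{-d+1/(2q)}$.

**Step 1: Frozen coefficients.** For a constant $u\in\mathcal U$, let $M(\eta)=-i\sum_j\eta_jF_j'(u)^\top$ be the symbol of $\mathscr L_u^*$, and let $\varsigma(\eta)$ be its smallest singular value. If $|\eta|\le K$, then $|\det M|\le C\varsigma K^{q-1}$. Up to a factor of modulus one, $\det M$ is a monic polynomial of degree $q$ in $\eta_1$. Hence the set $\{|\eta|\le K,\ \varsigma\le\lambda\}$ has volume at most $CK^d(\lambda/K)^{1/q}$. Summing over the dyadic values $\lambda\ge1/\ell$ and $K\ge1/h$ gives
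$$\int\frac{(1+h^2|\eta|^2)^{-2d-2}}{1+\ell^2\varsigma(\eta)^2}\,d\eta\le Ch^{-d}(h/\ell)^{1/q}=Cm_h^2.$$

Let $\phi_u$ be obtained by applying the Fourier multiplier $M^*(MM^*+\ell^{-2})^{-1}$ to $\Pi^*v$ on $\mathbb R^d$. This multiplier has operator norm at most $\ell(1+\ell^2\varsigma^2)^{-1/2}$. The multiplier of $\Pi^*v-\mathscr L_u^*\phi_u$ has operator norm $(1+\ell^2\varsigma^2)^{-1}$. By (9) and the Cauchy–Schwarz inequality,
$$|\Pi^*v-\mathscr L_u^*\phi_u|\le Cm_h\|v\|,\qquad|\partial^\alpha\phi_u|\le C\ell h^{-|\alpha|}m_h\|v\|\quad(|\alpha|\le2).$$

**Step 2: Patching.** Take smooth functions $\chi_a\ge0$, supported in balls $\mathcal B_a\subset\Omega$ of radius $C\ell$ with bounded overlap, such that $|\partial^\alpha\chi_a|\le C\ell^{-|\alpha|}$. We require $\sum_a\chi_a\le1$, with equality outside a boundary layer of width $C\ell$. Let $g_a\in\mathcal U$ be the mean of $g$ on $\mathcal B_a$, and set $\Phi v=\sum_a\chi_a\phi_{g_a}$.

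This map is admissible for $\rho=C\ell h^{-1}m_h\le Ch^{-(d+1)/2}$. Since $\ell/h=1/\ell$,
$$|\Pi^*v-\mathscr L_g^*\Phi v|\le\Big(1-\sum_a\chi_a\Big)|\Pi^*v|+Cm_h\|v\|\sum_a\mathbf 1_{\mathcal B_a}\Big(1+\frac{|g-g_a|}\ell\Big).$$
In (7), the first term contributes $C\ell h^{-d}\le Cm_h^2$. By Poincaré's inequality, the second contributes $Cm_h^2(1+\|\nabla g\|^2_{L^2(\mathcal Z)})$. ∎

## Appendix D. From effective dimensions to rates

### D.1 Proof of Theorem 5.1

Let $N=n/\log n$. We have $N^{-1/(2s+d-\bar s)}\le h\le N^{-1/(2s+d)}$, so Theorem 4.2 applies for $n\ge C$. Take $f_0=f^\star$, and take $g$ from Lemma A.2. Since $\mu\delta\le h^{2s}$ and $1/n\le h^{2s}$, it suffices to prove that $\mathscr N(g,\rho_n)/n\le C(1+A^2)h^{2s}$.

If $h=N^{-1/(2s+d)}$, this follows from $\mathscr N\le Ch^{-d}$. Otherwise, $h^{3s+d}\ge\delta/N$. Set
$$\gamma=h^{\bar s-1}+C'h^{-d-1}\mu^{-2}N^{-1},$$
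with $C'$ so large that $C\gamma^{-1/2}h^{-(d+1)/2}\le\rho_n$. Use Theorem 4.3 if $\gamma\le1/h$, and $\mathscr N\le Ch^{-d}$ if not. In both cases, $\mathscr N(g,\rho_n)\le C(1+A^2)h^{1-d}\gamma\log n$. As $\mu^{-2}\le C+\delta^2h^{-4s}$,
$$\frac{\mathscr N(g,\rho_n)}n\le C(1+A^2)\Big(\frac{h^{\bar s-d}}N+\frac{h^{-2d}}{N^2}+\frac{\delta^2h^{-4s-2d}}{N^2}\Big).$$
The three terms are at most $h^{2s}$ because, respectively, $Nh^{2s+d-\bar s}\ge1$, $Nh^{s+d}\ge1$, and $Nh^{3s+d}\ge\delta$. The second of these inequalities follows from the first, since $\bar s\le s$. ∎

### D.2 Proof of Proposition 5.3

Since $2s+d'>d+1$, we have $h^{-(d+1)}=o(n/\log n)$. Thus $Ch^{-(d+1)/2}\le\rho_n$ for $n\ge C$. Theorem 4.2, Lemma A.2, and Proposition 4.4 bound the error by $C(1+A^2)(h^{2s}+h^{-d'}/n)$. ∎

### D.3 Proof of Proposition 5.4

Let $f_0$ be the average of $f^\star$ on the intersection of each cube with $\Omega$. It takes values in $\mathcal U$, and $\|f_0-f^\star\|\le CAn^{-2}$. Since $F$ is Lipschitz on $\mathcal U$, we get $\|\mathscr D(f_0)\|_*\le\delta+CAn^{-2}$.

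For a test field $\phi$, let $\mathcal I\phi=\sum_y\phi(y)\beta_y$, where $\beta_y$ is the B-spline centered at the node $y$. The first and second derivatives of $\mathcal I\phi$ are convex combinations of difference quotients of $\phi$ at nearby nodes. Hence $\|\nabla^i\mathcal I\phi\|_\infty\le C\|\nabla^i\phi\|_\infty$ for $i=1,2$, and $\|\nabla(\mathcal I\phi-\phi)\|_\infty\le Ch'\|\nabla^2\phi\|_\infty$.

The fields $\Phi v$ of Appendix C.1 vanish within distance $h/2$ of $\partial\Omega$, so $\mathcal I\Phi$ takes values in the restricted test space. Replacing $\Phi$ by $\mathcal I\Phi$ multiplies $\rho$ by a constant. By (7), it changes the Hilbert–Schmidt norm by at most $Ch'h^{-(d+3)/2}\le C$. Theorem 4.3 therefore holds for the restricted spaces, and Appendix D.1 applies with this $f_0$. ∎

## Appendix E. Proof of Theorem 5.2

Let $k=d-1$ and $\epsilon=aR^{-s}$, where $R$ is large and $a\in(0,1]$ is a small constant depending on $A$.

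The Kullback–Leibler divergence between the samples associated with $f$ and $f'$ is at most $\kappa n\|f-f'\|^2/(2\sigma^2)$. By Fano's lemma (Tsybakov, 2009, Theorem 2.5), the minimax risk is therefore at least $c\epsilon^2$ under the following condition.

> (F) For some large $D\ge cnR^{-2s}$, the class $\mathscr C(A,\delta)$ contains $e^{cD}$ fields of norm at most $C\epsilon$, at mutual distances at least $c\epsilon$.

On a Euclidean space of dimension $D$, let $\mathbb G$ be the centered Gaussian law with covariance $\epsilon^2D^{-1}I$. The ball of radius $2\epsilon$ centered at $0$ has measure at least $3/4$. Comparing volumes shows that every ball of radius $c\epsilon$ has measure at most $e^{-D}$. Hence:

> (P) Every set of measure at least $1/2$ contains $e^D/2$ points at mutual distances at least $c\epsilon$.

Fix an interval $I_0$ and a cube of $\mathbb R^k$ whose product lies in $\Omega$. In (I), take the cube to be $\mathbb T^k$. All fields below are periodic in $x$ with this cube as a period cell. In (H), fix $r_0>0$ such that the closed ball of radius $r_0$ lies in the interior of $\mathcal U$.

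### E.1 Exact solutions

We check (F) with $\delta=0$, $R=n^{1/(2s+d-1)}$, and $D\asymp R^k$.

In (I), there is a nonzero smooth steady Euler flow $u^\circ$ with compact support. For $k=2$, take a radial vortex. For $k=3$, this is the theorem of Gavrilov (2019). Place $D$ translates of $\epsilon u^\circ(R\,\cdot)$ with disjoint supports. The sum of any subfamily is a steady solution with $H^s$ norm at most $Ca$. The Varshamov–Gilbert lemma then gives (F). The rest of this subsection concerns (H).

**Step 1: Classical estimates.** We use the following facts on periodic solutions of symmetrizable systems (Majda, 1984, Chapter 2; Taylor, 2011, Chapter 16). Smooth data $u_0$ at time $-L$, with values in the interior of $\mathcal U$, generate a unique local smooth solution. It can be continued as long as $\|u(t)\|_{W^{1,\infty}}\le r_0$. For solutions $u,u'$ that satisfy this bound on $[-L,t]$, with $t\le L$,
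$$\|u(t)\|_{H^m}\le C_m\|u_0\|_{H^m},\qquad c\|u_0-u_0'\|_{L^2}\le\|u(t)-u'(t)\|_{L^2}\le C\|u_0-u_0'\|_{L^2}.\tag{15}$$
The second estimate is two-sided because the energy inequality is reversible in time.

Let $W$ be the space of $\mathbb R^q$-valued trigonometric polynomials of degree at most $R$, with the $L^2$ norm, and let $D=\dim W$. Let $\mathcal G_t$ be the closed set of data $u_0\in W$ with $\|u_0\|_{L^2}\le2\epsilon$ whose solution satisfies $\|u\|_{W^{1,\infty}}\le r_0$ up to time $t$. Both $\mathbb G$ and $\mathcal G_t$ are invariant under translations in $x$.

Under $\mathbb G$, the pointwise standard deviations of $u_0$ and $\nabla u_0$ are $O(R^{1-s})$. Since $s>1$, a union bound over a grid gives $\mathbb G(\mathcal G_{-L})\ge2/3$ for large $R$.

**Step 2: Concentration.** Let $\theta=(s-1)/(2+k/2)$. We claim that, if $\mathbb G(\mathcal G_t)\ge1/2$ and $R$ is large,
$$\mathbb G\big(\mathcal G_t\cap\{\|u(t)\|_{W^{1,\infty}}>r_0/2\}\big)\le e^{-R^\theta}.\tag{16}$$

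Let $P_K$ be the Fourier truncation at degree $K=R^{1+\theta}$. By (15) with $m$ large, on $\mathcal G_t$,
$$\|u(t)-P_Ku(t)\|_{W^{1,\infty}}\le CK^{1+k/2-m}R^m=o(1).$$

Fix a point $x$, a component $i$, and $|\alpha|\le1$, and set $\Theta(u_0)=\partial^\alpha P_Ku_i(t,x)$. By (15), $\Theta$ is $CK^{1+k/2}$-Lipschitz on $\mathcal G_t$. By translation invariance,
$$\int_{\mathcal G_t}\Theta^2\,d\mathbb G\le C\sup_{\mathcal G_t}\|u(t)\|_{H^1}^2\le CR^{2-2s}=o(1).$$
For fixed $\beta>0$ and large $R$, the set $\mathcal G_t\cap\{|\Theta|\le\beta\}$ thus has measure at least $1/4$.

Any point of $\mathcal G_t$ with $|\Theta|\ge2\beta$ is at distance at least $c\beta K^{-1-k/2}$ from that set. The standard deviation of $\mathbb G$ in each direction is at most $CR^{-s-k/2}$, so this distance amounts to at least $c\beta R^\theta$ standard deviations. By Gaussian concentration, such points have total measure at most $4e^{-c\beta^2R^{2\theta}}$.

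By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $K$ is at most twice its maximum on a grid of $CK^k$ points. A union bound, with $\beta$ a small multiple of $r_0$, proves (16).

**Step 3: Continuation.** As long as $\|u\|_{W^{1,\infty}}\le r_0$, the equation and (15) give $\|\partial_tu\|_{W^{1,\infty}}\le CR^{k+2}$. Hence the data in $\mathcal G_t$ with $\|u(t)\|_{W^{1,\infty}}\le r_0/2$ belong to $\mathcal G_{t+cR^{-k-2}}$. Applying (16) at $CR^{k+2}$ successive times yields $\mathbb G(\mathcal G_L)\ge1/2$.

By (P) and (15), we obtain $e^D/2$ exact solutions with the norms and distances required in (F). It remains to bound their Sobolev norm. By the equation, each space-time derivative of order $m\ge1$ is a sum of products of spatial derivatives of total order $m$, with bounded coefficients. The Gagliardo–Nirenberg inequalities and (15) give $\|u\|_{H^m(\Omega)}\le C_m\epsilon R^m$. By interpolation, $\|u\|_{H^s(\Omega)}\le Ca\le A$.

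### E.2 Approximate solutions

It remains to treat the case where the term containing $\delta$ determines $r(n,\delta)$. By monotonicity in $\delta$, we may assume that $R=(n/\delta)^{1/(3s+d)}$ lies between $n^{1/(2s+d)}$ and $n^{1/(2s+d-1)}$. Then $\delta R^{s+1}=nR^{-(2s+d-1)}$ lies in $[1,R]$. Let $\gamma=\lceil\delta R^{s+1}\rceil$.

Let $W'$ be the space of trigonometric polynomials with frequencies $R/2<|\eta|\le R$, taken divergence-free in (I). Let $U(t)$ be the solution group of the system linearized at $0$, which is the identity in (I). It preserves $W'$ and is uniformly bounded on $L^2$.

Split $I_0$ into $\gamma$ equal intervals, each carrying a rescaled copy $b_i$ of a fixed smooth bump, normalized in $L^2$. Consider the fields
$$f(t,\cdot)=\sum_{i=1}^\gamma b_i(t)\,U(t)v_i,\qquad v_i\in W'.$$
The coefficients $(v_i)$ form a Euclidean space of dimension $D\asymp\gamma R^k\asymp nR^{-2s}$. On this space, $\|f\|^2\asymp\sum_i\|v_i\|_{L^2}^2$ and $\|f\|_{H^s(\Omega)}\le CR^s\|f\|$.

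The linearized residual of $f$ is $\sum_ib_i'(t)U(t)v_i$. Since its frequencies exceed $R/2$, it is the spatial divergence of a field of norm at most $C\gamma\|f\|/R$. If $f$ takes values in $\mathcal U$ and $\|f\|\le C\epsilon$, then (3) and $\epsilon\le1/R$ give
$$\|\mathscr D(f)\|_*\le C\gamma\epsilon/R+C\epsilon^2\le Ca\delta\le\delta.$$

Under $\mathbb G$, the pointwise variance of $f$ is $O(\epsilon^2)$, and $\|\nabla f\|_\infty$ is polynomial in $R$ when $\|f\|\le C\epsilon$. In (H), a union bound over a grid therefore shows that $\|f\|\le C\epsilon$ and $\|f\|_\infty\le r_0$ both hold with probability at least $1/2$. In (I), only the first bound is needed.

Property (P) now gives (F). The minimax risk is thus at least $c\epsilon^2=ca^2(\delta/n)^{2s/(3s+d)}$. Together with Appendix E.1, this proves the theorem. ∎
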